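# A short proof of the restricted isometry property for matrices from homogeneous polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** The graphs of the nonzero homogeneous polynomials of degree $r$ in $d\ge2$ variables over $\mathbb F_q$ define a $0,1$-matrix. For $1\le r\le q$, we give a short proof that this matrix, with normalized columns, has the restricted isometry property of order $k$ with constant $(k-1)(r(q-1)+1)/q^2$ whenever this number is less than one. In this range the constant is optimal. The only bound on zeros that we assume is the one for polynomials in one variable.

## 1 Introduction

Compressed Sensing (CS) is concerned with finding a sparse vector from a small number of linear measurements. The Restricted Isometry Property (RIP) of Candès and Tao [4], with a small enough constant, ensures that linear programming finds it. DeVore [6] obtained deterministic RIP matrices from the graphs of polynomials in one variable over a finite field.

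The paper [1] uses homogeneous polynomials, or *forms*, instead. Its main result, Theorem 4.2, concerns forms of degree $r$ in two variables over $\mathbb Z_p$, where $p$ is prime and $2<r<p$. It gives the RIP with
$$\delta_k=(k-1)\,\frac{r(p-1)+1}{p^2}\qquad\text{for}\qquad k<\frac{p^2}{r(p-1)+1}+1 .$$
Theorem 6.1 of [1] extends this to more variables. The proof quotes a bound on the zeros of a form, whose textbook proof is a double induction [8, Theorem 6.15]. It then estimates three operator norms of the off-diagonal part of a Gram matrix.

Shorter arguments are known for both steps. Bourgain and coauthors [3, Proposition 1] do the second step in one line, and we use their line. The remaining work is to count zeros. In two variables the classical method counts roots on the projective line and treats the point at infinity separately. In any number of variables the sharp bound is due to Serre [11] and Sørensen [12]. The shortest earlier proof of it that we know, by Datta and Ghorpade [5], combines an induction with a lemma on hyperplane sections, the removal of a linear factor, and the multivariable bound for affine hypersurfaces.

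The present work simplifies the count.

- Section 4 proves the main theorem of [1], over any $\mathbb F_q$ with $1\le r<q$, by one substitution. There is no induction and no division into cases. The saving over the classical count is modest, since that count is already short.
- Section 6 proves the theorem for all $d\ge2$ and $1\le r\le q$ by a single induction, which needs none of the three auxiliary steps of [5]. This is the larger saving. The resulting constant is optimal and does not depend on $d$.

Either count suffices for the main theorem. The bounds on zeros are known, and our contribution is the shorter route to them. Borrowed ideas are credited in Notes 1 and 2. Section 5 shows that the additional claim of [1] about circulant matrices fails in two variables when $p>16r+1$.

## 2 Recovery of sparse vectors from linear measurements

Let $\Phi$ be a real $n\times m$ matrix. We call $u\in\mathbb R^m$ *$k$-sparse* when the number $\|u\|_0$ of its nonzero entries is at most $k$. For such a vector, the Cauchy–Schwarz inequality gives
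$$\|u\|_1^2\le k\|u\|_2^2. \tag{1}$$
Given the measurements $y=\Phi u$, one looks for $u$ by solving one of the problems
$$P_0:\ \min_{\Phi v=y}\|v\|_0,\qquad\qquad P_1:\ \min_{\Phi v=y}\|v\|_1 .$$
The first is combinatorial, whereas the second is a linear program.

## 3 On coherence and restricted isometry

**Definition 3.1:** If the columns $\phi_i$ of $\Phi$ are unit vectors, the *coherence* of $\Phi$ is $\mu(\Phi)=\max_{i\ne j}|\langle\phi_i,\phi_j\rangle|$.

**Definition 3.2:** The matrix $\Phi$ has the *RIP of order $k$ with constant $\delta_k<1$* if every $k$-sparse $u$ satisfies
$$\bigl|\,\|\Phi u\|_2^2-\|u\|_2^2\,\bigr|\le\delta_k\|u\|_2^2 .$$

When $\delta_{3k}$ is sufficiently small, both $P_0$ and $P_1$ recover every $k$-sparse vector [4]. This fact motivates the theorems below and is not used in their proofs.

## 4 RIP of CS matrices from homogeneous polynomials in two variables

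We first recall the construction of [1]. Let $q$ be a prime power and let $1\le r<q$. Write $\mathcal P_r$ for the set of nonzero forms of degree $r$ in $\mathbb F_q[x,y]$. For $Q\in\mathcal P_r$, let $V_Q$ be the indicator vector of the graph
$$\{(x,y,Q(x,y)):x,y\in\mathbb F_q\}\subset\mathbb F_q^3 .$$
These vectors are the columns of a $q^3\times(q^{r+1}-1)$ matrix $\Phi_0$. Put
$$\mu_0=\frac{r(q-1)+1}{q^2}.$$

**Lemma 4.1:** If $1\le r<q$, every $F\in\mathcal P_r$ has at most $r(q-1)+1$ zeros in $\mathbb F_q^2$.

**Proof:** The polynomial $F(x,1)$ is nonzero and has degree less than $q$, so $F(c,1)\neq0$ for some $c\in\mathbb F_q$. Write each point of the plane uniquely as $(s+ct,\,t)$. For fixed $s$,
$$F(s+ct,\,t)=F(c,1)\,t^r+(\text{lower powers of }t).$$
Each of the $q-1$ nonzero values of $s$ therefore gives at most $r$ zeros. For $s=0$ the polynomial is exactly $F(c,1)t^r$, which gives one zero. ∎

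The following statement contains the main theorem of [1].

**Theorem 4.2:** Let $1\le r<q$. For every positive integer $k<1/\mu_0+1$, the matrix $\Phi=\frac1q\Phi_0$ has the RIP of order $k$ with $\delta_k=(k-1)\mu_0$.

**Proof:** Let $\phi_Q=V_Q/q$. Then $\langle\phi_Q,\phi_R\rangle$ is the fraction of points at which $Q$ and $R$ agree. It equals $1$ if $Q=R$. Otherwise it lies in $[0,\mu_0]$, by Lemma 4.1 applied to $Q-R$. Thus, for $k$-sparse $u$,
$$
\bigl|\,\|\Phi u\|_2^2-\|u\|_2^2\,\bigr|
=\Bigl|\sum_{Q\ne R}u_Qu_R\langle\phi_Q,\phi_R\rangle\Bigr|
\le\mu_0\bigl(\|u\|_1^2-\|u\|_2^2\bigr)
\le(k-1)\mu_0\|u\|_2^2, \tag{2}
$$
where the last step is (1). The condition on $k$ says that $(k-1)\mu_0<1$. ∎

**Note 1:** The computation (2) is that of [3, Proposition 1]. Counting along parallel lines, in a direction where the top-degree part does not vanish, is the idea of Moshkovitz's proof of the Schwartz–Zippel lemma [9]. That argument gives $rq$ zeros. For a form, the line through the origin carries only one zero, which lowers the count to the required $r(q-1)+1$.

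## 5 On the circulant matrices

Section 5 of [1] introduces a second matrix, for $p$ prime and $2<r<p$. One form is chosen from each class of proportional forms in $\mathcal P_r$. The rows $(x,y,z)$ are ordered lexicographically, and the columns are all cyclic shifts of the chosen vectors $V_Q$, divided by $p$. The RIP constant asserted for this matrix is $2^4(k-1)r/p$, the two-variable case of [1, Theorem 6.2]. We do not reprove that assertion, for the following reason.

**Proposition 5.1:** For any choice of representatives, an RIP constant of order $2$ for this matrix must satisfy $\delta_2\ge1-1/p$. In particular, the asserted constant fails when $p>16r+1$.

**Proof:** One representative is $Q=cx^r$ with $c\ne0$. The shift by $p$ positions sends $(x,y,cx^r)$ to $(x,y+1,cx^r)$ whenever $0\le y\le p-2$. Hence $V_Q$ and its shift have at least $p(p-1)$ ones in common. Let $u$ have entries $1$ and $-1$ at these two columns and zeros elsewhere. Then
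$$\|\Phi u\|_2^2\le2-2\Bigl(1-\frac1p\Bigr)=\frac1p\|u\|_2^2 .$$
So $\delta_2\ge1-1/p$, and this exceeds $16r/p$ when $p>16r+1$. ∎

The matrices of Sections 4 and 6 involve no shifts and are unaffected.

## 6 Generalization from two variables to $d$ variables

Now let $1\le r\le q$, and let $\mathcal P_r$ consist of the nonzero forms of degree $r$ in $d$ variables. The indicator vectors of their graphs in $\mathbb F_q^{d+1}$ form a matrix $\Phi_0$ of size
$$q^{d+1}\times\Bigl(q^{\binom{r+d-1}{r}}-1\Bigr).$$
We keep the same number $\mu_0$. For a polynomial $F$, let $w(F)$ be the fraction of points of its domain at which $F\ne0$.

We again count along parallel lines, but this time in a direction where the form *does* vanish. Its leading coefficient in that direction is then another form of positive degree, to which the same statement applies.

**Lemma 6.1 (Serre's inequality):** If $F$ is a nonzero form of degree $r$ in $d\ge1$ variables over $\mathbb F_q$, and $1\le r\le q$, then
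$$w(F)\ge\Bigl(1-\frac1q\Bigr)\Bigl(1-\frac{r-1}q\Bigr)=1-\mu_0 .$$

**Proof:** We use induction on $d$, for all $r$ at once. If $F$ vanishes only at the origin, then $w(F)=1-q^{-d}\ge1-1/q$, which suffices. This covers $d=1$.

Otherwise, choose a basis of $\mathbb F_q^d$ whose first vector is a zero of $F$. In these coordinates the coefficient of $x_1^r$ is $F(1,0,\dots,0)=0$. Hence
$$F=G(x_2,\dots,x_d)\,x_1^a+(\text{lower powers of }x_1),$$
where $0\le a<r$ and $G$ is a nonzero form of degree $r-a\ge1$. At each point where $G\ne0$, at most $a$ values of $x_1$ make $F$ vanish. Applying the induction hypothesis to $G$, we get
$$
w(F)\ge\Bigl(1-\frac aq\Bigr)w(G)
\ge\Bigl(1-\frac1q\Bigr)\Bigl(1-\frac aq\Bigr)\Bigl(1-\frac{r-a-1}q\Bigr).
$$
The result follows because $(1-\alpha)(1-\beta)\ge1-\alpha-\beta$ for $\alpha,\beta\ge0$. ∎

**Note 2:** Since a form with $N$ projective zeros has $1+(q-1)N$ zeros in $\mathbb F_q^d$, for $d\ge2$ the lemma is equivalent to the usual statement
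$$N\le rq^{d-2}+\frac{q^{d-2}-1}{q-1}$$
of [11, 12]. Induction on the leading coefficient is the standard proof of the Schwartz–Zippel lemma [10, 13]. The closest earlier argument that we know is by Beelen, Datta and Ghorpade [2, Proposition 4.2]. They also move zeros to coordinate points and examine a leading monomial, but then apply a projective footprint bound, which rests on Gröbner bases and Hilbert functions. Choosing a new zero at each step of the induction makes that machinery unnecessary.

**Theorem 6.2:** Let $d\ge2$ and $1\le r\le q$. The matrix $\Phi=q^{-d/2}\Phi_0$ has coherence exactly $\mu_0$. For every positive integer $k<1/\mu_0+1$, it has the RIP of order $k$ with $\delta_k=(k-1)\mu_0$, and with no smaller constant.

**Proof:** The columns $\phi_Q$ are unit vectors. For $Q\neq R$, Lemma 6.1 gives
$$0\le\langle\phi_Q,\phi_R\rangle=1-w(Q-R)\le\mu_0 .$$
So (2) holds, and the RIP follows.

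For optimality, choose distinct $c_1,\dots,c_r\in\mathbb F_q$ and put $F=\prod_{i=1}^r(x_1-c_ix_2)$. In the $(x_1,x_2)$-plane its zeros form $r$ lines through the origin, so $1-w(F)=\mu_0$. The $q$ forms $x_2^r+\lambda F$, with $\lambda\in\mathbb F_q$, are distinct and nonzero. Any two of their columns have inner product $\mu_0$, which proves $\mu(\Phi)=\mu_0$.

Since $\mu_0\ge1/q$, the condition on $k$ implies $k\le q$. Let $u$ equal $1$ at $k$ of these columns and $0$ elsewhere. Then
$$\|\Phi u\|_2^2=k+k(k-1)\mu_0=\bigl(1+(k-1)\mu_0\bigr)\|u\|_2^2 .$$
Thus no smaller constant is possible. ∎

**Note 3:** For unit columns, the zero bound used in [1] gives the coherence estimate
$$\frac{r(p^{d-1}-1)+1}{p^d}=\frac rp-\frac{r-1}{p^d},$$
and we read Theorem 6.1 of [1] with this value. By Theorem 6.2, the true coherence is $\frac rp-\frac{r-1}{p^2}$, which is strictly smaller when $d>2$ and $r>1$. The increase with the number of variables described in Note 2 of [1] therefore occurs only in that estimate. The coherence itself is the same for every $d\ge2$.

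## References

[1] *Deterministic construction of compressed sensing matrices using multivariable polynomials*, manuscript (the source paper).

[2] P. Beelen, M. Datta and S. R. Ghorpade, *Vanishing ideals of projective spaces over finite fields and a projective footprint bound*, arXiv:1801.09139.

[3] J. Bourgain, S. J. Dilworth, K. Ford, S. Konyagin and D. Kutzarova, *Explicit constructions of RIP matrices and related problems*, Duke Math. J. 159 (2011), 145–185; arXiv:1008.4535.

[4] E. J. Candès and T. Tao, *Decoding by linear programming*, IEEE Trans. Inform. Theory 51 (2005), 4203–4215.

[5] M. Datta and S. R. Ghorpade, *On a conjecture of Tsfasman and an inequality of Serre for the number of points of hypersurfaces over finite fields*, Mosc. Math. J. 15 (2015); arXiv:1503.03049.

[6] R. A. DeVore, *Deterministic constructions of compressed sensing matrices*, J. Complexity 23 (2007), 918–925.

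[7] H. Chen, *Explicit RIP matrices in compressed sensing from algebraic geometry*, arXiv:1505.07490. (Section 2.3 contains an earlier use of Serre's inequality to bound the coherence of related matrices.)

[8] R. Lidl and H. Niederreiter, *Finite Fields*, 2nd ed., Cambridge University Press, 1997.

[9] D. Moshkovitz, *An alternative proof of the Schwartz–Zippel lemma*, ECCC Report TR10-096, 2010.

[10] J. T. Schwartz, *Fast probabilistic algorithms for verification of polynomial identities*, J. ACM 27 (1980), 701–717.

[11] J.-P. Serre, *Lettre à M. Tsfasman*, Astérisque 198–200 (1991), 351–353.

[12] A. B. Sørensen, *Projective Reed–Muller codes*, IEEE Trans. Inform. Theory 37 (1991), 1567–1576.

[13] R. Zippel, *Probabilistic algorithms for sparse polynomials*, in Symbolic and Algebraic Computation, Springer, 1979, 216–226.
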